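\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{note}{Note}[section]
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{center}
{\LARGE\bf Polynomials in moments that are}\\[1ex]
{\LARGE\bf unbiased up to a constant factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $F_n$ be the empirical distribution of $n$ draws without replacement
from a population of size $N$ with distribution $F_N$.
Call $T$ an {\it eigenfunction} if $ET(F_n)=\lambda_{n,N}T(F_N)$ for all $n\leq N$ and all populations.
It has been claimed that only three eigenvalues are possible.
We show that the possible eigenvalues are $\prod_{i<k}(1-i/n)/(1-i/N)$, $k\geq 1$,
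and that the $k$th is attained by a polynomial of weight $r\geq 2$ in multivariate moments
if and only if $r\geq 2k-3$.
The bound is reached by the generalized variance times a standard measure of multivariate skewness.

This follows from an exact formula for identities between sample moments.
Let $S$ be a finite set of sample sizes with largest member $n\geq 2$.
Let $l$ be the largest member not dividing $n$, or $l=1$ if there is none.
Then the least weight of an identity valid for all the sizes in $S$ is $n+l$.

We also show that real populations have $\exp\{(1+o(1))\pi\sqrt{2r/3}\}$
linearly independent eigenfunctions of weight $r$.

\section{Introduction}

Take a population $x_1,\ldots,x_N$ in a set $\Omega$, with distribution $F=F_N$,
and let $F_n$ be the distribution of a simple random sample of size $n$.
Let $T$ be a real functional, defined on the distributions of finite populations and not identically zero.
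We call $T$ an {\it eigenfunction} if for all $1\leq n\leq N$ there is a number $\lambda_{n,N}$ such that
\begin{equation}
ET(F_n)=\lambda_{n,N}T(F_N) \mbox{ for every population of size } N.
\label{eig}
\end{equation}
When $\lambda_{n,N}\neq 0$, an unbiased estimate (UE) of $T(F_N)$ is then obtained by rescaling $T(F_n)$,
as one does for the variance.
Set
\[
(z)_k=z(z-1)\cdots(z-k+1),\quad \gamma_k(n)=(n)_k/n^k,\quad \nu_k=\gamma_k(n)/\gamma_k(N).
\]
For $\Omega=\mathbb{R}^q$ and $X\sim F$, a {\it moment polynomial} is a polynomial with constant real coefficients
in the cross-moments $EX_{i_1}\cdots X_{i_j}$, $j\geq 1$.
The {\it weight} of a product of moments is the sum of their orders.
The weight of a moment polynomial is the largest weight of its terms,
and it is {\it homogeneous} if all its terms have the same weight.

Withers and Nadarajah (2014) introduced the eigenfunction problem (\ref{eig}) while proving their inversion principle.
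They studied the matrix ${\bf B}_r(N,n)$ that gives the means of the products of sample moments of weight $r$.
They found that its eigenvalues are $\nu_1,\ldots,\nu_r$,
but that its eigenvectors in general depend on $(n,N)$.
They asserted that all eigenfunctions are noncentral moments or generalized second or third central moments,
so that only $\nu_1,\nu_2,\nu_3$ occur in (\ref{eig}).
This assertion is false.
The product $p_1p_2p_3p_4$ of four multinomial probabilities, whose mean is given in their Example 4.1,
has eigenvalue $\nu_4$.
That leaves a question which does not seem to have been asked:
\begin{quote}
{\it Which of $\nu_1,\ldots,\nu_r$ belong to an eigenfunction of weight $r$?}
\end{quote}
We show that the answer, for $r\geq 2$, is
\begin{equation}
\nu_k \mbox{ for } 1\leq k\leq (r+3)/2.
\label{answer}
\end{equation}

Section 2 characterizes all eigenfunctions, with no smoothness assumption.
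Those with eigenvalue $\nu_k$ are the polynomial functionals of degree $k$
that vanish on all populations of size less than $k$.

Section 3 therefore considers moment polynomials that vanish at several given sizes.
Our main result, Theorem \ref{main}, gives their least weight for every finite set of sizes.

Section 4 deduces (\ref{answer}) and gives explicit eigenfunctions of least weight.

Section 5 proves the lower bound in Theorem \ref{main}.

Section 6 counts eigenfunctions for real and multinomial populations.
Note that in (\ref{answer}) the dimension $q$ is free, and $q=\max(1,k-2)$ suffices.
If $q$ is held at $1$, we obtain only bounds for the largest $k$.

The mean of the generalized variance for an arbitrary distribution is classical: see van der Vaart (1965).
Cooper and Waldron (2002) diagonalized the Bernstein operators on a simplex,
which describe sampling with replacement from finitely many categories.
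They found that there are eigenfunctions of any degree common to all $n$, if there are enough categories.
The identities between moments for a {\it single} sample size $n$ are well understood, and their least weight is $n+1$:
see Domokos (2006).
For real data of two sizes one is led to the equation $P^n=Q^l$ between polynomials,
studied by Fantechi, G\"ottsche and van Straten (1999).
We know of no earlier bound for multivariate data of several sizes.
The elimination in Section 5 follows the pattern of Dowling and Wilson (1975); see also Kung (1987, 1993).
Note \ref{DW} explains why their theorem does not suffice.

We shall say that $T$ {\it vanishes at size} $j$ if $T(F)=0$ for every population of size $j$.
We use $\pi,\rho,\sigma,\tau$ for partitions of a finite set, and $|\pi|$ for the number of blocks.
We write $\pi\leq\sigma$ if $\pi$ refines $\sigma$, and $\pi\vee\rho$ for the finest common coarsening.
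If $B$ is a union of blocks of $\pi$, then $\pi(B)$ is the number of these blocks.
For a vector $a$ of nonnegative integers, $|a|=\sum a_i$.
For real populations, $m_j$ and $\mu_j$ are the $j$th noncentral and central moments.

\section{Eigenfunctions and small populations}

Here, we characterize the solutions of (\ref{eig}) for any set $\Omega$.

\begin{theorem}
\label{char}
A functional $T\not\equiv 0$ is an eigenfunction if and only if, for some $k\geq 1$,

(a) $T(F)=\int t\,dF^k$ for some real function $t$ on $\Omega^k$, and

(b) $T$ vanishes at each size less than $k$.

\noindent
In that case $k$ is the least size at which $T$ does not vanish, and $\lambda_{n,N}=\nu_k$ for $N\geq k$.
\end{theorem}

We call $k$ the {\it order} of $T$.
So for $n\geq k$, an UE of $T(F_N)$ is $T(F_n)\gamma_k(N)/\gamma_k(n)$.
The eigenfunctions of order $k$, together with $0$, form a vector space.
By the last sentence of the theorem, the spaces for different $k$ are linearly independent.

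\medskip
\noindent
{\bf PROOF.}
Suppose (a) and (b) hold.
Fix distinct points $\xi_1,\ldots,\xi_d$ of $\Omega$, and set
\[
P(a)=\sum t(\xi_{i_1},\ldots,\xi_{i_k})\,a_{i_1}\cdots a_{i_k}.
\]
A population with $a_i$ copies of each $\xi_i$ has $|a|^kT(F)=P(a)$.
So $P(a)=0$ for $|a|<k$.
Hence the forward difference $\Delta^bP(0)$ is $0$ for $|b|<k$ and is $P(b)$ for $|b|=k$.
Newton's formula gives
\[
P(a)=\sum_{|b|=k}P(b)\prod_i\binom{a_i}{b_i}.
\]
That is, $N^kT(F_N)=k^k\binom{N}{k}ET(F_k)$, or
\begin{equation}
T(F_N)/\gamma_k(N)=ET(F_k)/\gamma_k(k) \mbox{ for } N\geq k.
\label{ustat}
\end{equation}
So $T/\gamma_k$ is a $U$-statistic in the sense of Hoeffding (1948).
For $k\leq n\leq N$, apply (\ref{ustat}) to the sample and take means.
This gives (\ref{eig}) with $\lambda_{n,N}=\nu_k$.
For $n<k\leq N$ we have $T(F_n)=0=\nu_k$, and for $N<k$ both sides of (\ref{eig}) are zero.
Since $T\not\equiv 0$, (\ref{ustat}) also shows that $T$ does not vanish at size $k$.

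Conversely, let $T$ be an eigenfunction, and let $k$ be the least size at which it does not vanish.
Then (b) holds.
Let $t(x_1,\ldots,x_k)$ be the value of $T$ on the population $x_1,\ldots,x_k$, and set $V(F)=\int t\,dF^k$.
For $F$ on a fixed finite set, $V$ is a homogeneous polynomial in the masses,
whose coefficients are positive multiples of the values of $t$.
So $V\not\equiv 0$.
Any population can be replicated to size $j!$ for all large $j$, without changing $F$.
As $j\to\infty$, sampling $k$ members of it tends to sampling with replacement.
So (\ref{eig}) gives
\[
\lambda_{k,j!}\,T(F)\to V(F) \mbox{ for every } F.
\]
Taking $T(F)\neq 0$ shows that $\lambda_{k,j!}$ has a finite limit $\lambda$.
Thus $V=\lambda T$, so $\lambda\neq 0$ and (a) holds. $\Box$

\begin{example}
\label{det}
{\rm
Let $f,g:\Omega\to\mathbb{R}^d$ and $M=Ef(X)g(X)'$.
Then $\det M$ satisfies (a) and (b) with $k=d$.
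Taking $f=g=(1,X')'$ shows that the generalized variance of $X$ in $\mathbb{R}^q$
has order $q+1$ and weight $2q$.
So order $k$ occurs at weight $2k-2$.
}
\end{example}

\begin{example}
\label{vdm}
{\rm
Let $p_1,\ldots,p_d$ be the proportions of the population in $d$ categories.
Then $p_1\cdots p_d\prod_{i<j}(p_i-p_j)$ has degree $d(d+1)/2$.
It is zero unless the $d$ counts are positive and distinct, which needs at least $d(d+1)/2$ members.
So it is an eigenfunction of that order.
For $d=2$ it is, up to sign, the third central moment of a population of zeros and ones.
}
\end{example}

\section{Moment identities for several sample sizes}

Here, we state the main result and construct the polynomials that attain it.
By replication, a functional that vanishes at size $n$ also vanishes at each divisor of $n$.
Of the remaining sizes, it turns out that only the largest matters.

\begin{theorem}
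\label{main}
Let $S$ be a finite set of positive integers with largest member $n\geq 2$.
Let $l$ be the largest member of $S$ that does not divide $n$, or $l=1$ if there is none.
Then in any dimension, a nonzero moment polynomial that vanishes at every size in $S$ has weight at least $n+l$.
In dimension $l$ there is one of weight exactly $n+l$.
\end{theorem}

For example, the values on samples of size $n$ determine a moment polynomial only up to weight $n$.
The values on samples of sizes $n$ and $n-1$ together determine it up to weight $2n-2$.
Adding all the smaller sizes does not extend this range.

The lower bound is proved in Section 5.
The next example proves the last sentence of the theorem.

\begin{example}
\label{sharp}
{\rm
Take $1\leq l<n$.
For $x_0,\ldots,x_n$ in $\mathbb{R}^l$, with first coordinates $x_{01},\ldots,x_{n1}$, set
\[
t(x_0,\ldots,x_n)=\det(x_1-x_0,\ldots,x_l-x_0)^2\prod_{i=l+1}^n x_{i1}.
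\]
For $\pi$ a partition of $\{0,\ldots,n\}$, let $t_\pi(F)$ be the mean of $t$ when
the arguments in each block are equal, and different blocks take independent values from $F$.
Then
\[
T(F)=\sum_\pi n^{|\pi|}\,t_\pi(F)\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!
\]
is a homogeneous moment polynomial of weight $2l+(n-l)=n+l$.
Now $(z)_a$ is the sum of $z^{|\pi|}\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$ over the partitions of a set of size $a$.
So if $F$ puts mass $p_j$ at $\xi_j$, where the $\xi_j$ need not be distinct, then
\[
T(F)=\sum_f t\left(\xi_{f(0)},\ldots,\xi_{f(n)}\right)\prod_j (np_j)_{|f^{-1}(j)|},
\]
summed over all maps $f$ from $\{0,\ldots,n\}$ to the set of indices $j$.

At size $n$ every $f$ repeats a value and $np_j=1$, so $T=0$.
At sizes up to $l$ the determinant is always zero, so $T=0$.
Hence $T$ vanishes at every size in $S$.
But if $\xi_0=0$ and $\xi_1,\ldots,\xi_l$ are the unit vectors, then
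$T(F)=(l+1)!\,(np_1)_{n-l+1}\prod_{j\neq 1}np_j$.
So $T\not\equiv 0$.
}
\end{example}

\begin{example}
{\rm
For just two sizes $l<n$, weight $n+l$ is already attained by real populations.
Set
\[
G(z)=\exp\Big(-\sum_{j\geq 1}m_jz^j/j\Big),\quad G^l=\sum_iP_iz^i,\quad G^n=\sum_iQ_iz^i.
\]
A population of size $j$ has $G^j=\prod_{i=1}^j(1-x_iz)$.
The coefficient of $z^{n+l-1}$ in $nG^n(G^l)'=lG^l(G^n)'$ gives
\[
\sum_{i<l}(l-i)P_iQ_{n+l-i}=\sum_{i>l}(i-l)P_iQ_{n+l-i}.
\]
The left side vanishes at size $n$, and the right side at size $l$.
The coefficient of $m_{n+l}$ is $-nl/(n+l)\neq 0$.
}
\end{example}

\section{Eigenfunctions of given weight}

Here, we answer the question of Section 1.

\begin{theorem}
\label{spec}
Let $r\geq 2$.
There is a moment polynomial of weight $r$, in some dimension, that is an eigenfunction of order $k$
if and only if $1\leq k\leq (r+3)/2$.
It may be taken homogeneous, and in dimension $\max(1,k-2)$.
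\end{theorem}

The proof uses the following extension of Example \ref{det}.
We write $\adj M$ for the adjugate of $M$.

\begin{lemma}
\label{skew}
Let $f,g:\Omega\to\mathbb{R}^d$, $h:\Omega\to\mathbb{R}$ and $M=Ef(X)g(X)'$.
Then
\begin{equation}
T(F)=E\left\{h(X)\,g(X)'(\adj M)f(X)\right\}-d\,(\det M)\,Eh(X)
\label{Tfgh}
\end{equation}
is either identically zero or an eigenfunction of order $d+1$.
\end{lemma}

\noindent
{\bf PROOF.}
Condition (a) of Theorem \ref{char} holds with $k=d+1$.
Suppose $F$ puts masses $p_1,\ldots,p_d\geq 0$ at $\xi_1,\ldots,\xi_d$, not necessarily distinct.
Let $U$ and $V$ have columns $f(\xi_i)$ and $g(\xi_i)$, and let $D={\rm diag}(p_i)$.
Then $M=UDV'$, so $V'(\adj M)U=(\det U)(\det V)\adj D$.
This gives
\begin{equation}
T(F)=(\det U)(\det V)\,p_1\cdots p_d\sum_{i=1}^d(1-dp_i)\,h(\xi_i).
\label{atoms}
\end{equation}
At size $d$ every $p_i$ is $1/d$, and at smaller sizes some $p_i$ is $0$.
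So (b) holds. $\Box$

\medskip
\noindent
{\bf PROOF OF THEOREM \ref{spec}.}
For $k=1,2$ the inequality always holds, and we may take $m_r$ and $m_r-m_1m_{r-1}$.
So let $k\geq 3$.

An eigenfunction of order $k$ vanishes at every size in $S=\{1,\ldots,k-1\}$.
For this set $n=k-1$ and $l=k-2$.
So $r\geq 2k-3$ by Theorem \ref{main}.

Conversely, let $r\geq 2k-3$ and $q=k-2$.
In (\ref{Tfgh}) take $X$ in $\mathbb{R}^q$, $d=q+1$, $f=g=(1,X')'$ and $h=X_1^{r-2q}$.
Then $T$ is homogeneous of weight $r$.
By (\ref{atoms}), with the $\xi_i$ the origin and the unit vectors, $T\not\equiv 0$.
So it has order $d+1=k$. $\Box$

\begin{example}
{\rm
We identify the extreme case $r=2k-3$, where $h=X_1$.
The value of (\ref{Tfgh}) is unchanged by adding a constant to $h$,
or by multiplying $f$ and $g$ by a matrix of determinant $1$.
So we may centre $X$ at its mean $\mu$.
Writing $\Sigma$ for its covariance, $T$ is the first component of
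\[
\beta(F)=E\left\{(X-\mu)'(\adj\Sigma)(X-\mu)\ (X-\mu)\right\}.
\]
This is $\det\Sigma$ times the skewness vector of M\'ori, Rohatgi and Sz\'ekely (1994),
expressed in the original rather than standardized coordinates.
So for every population in $\mathbb{R}^q$ with $N\geq q+2$,
\[
E\beta(F_n)=\beta(F_N)\prod_{i=1}^{q+1}\frac{1-i/n}{1-i/N}.
\]
No moment polynomial of lower weight, in any dimension, has this factor.
For $q=1$, $\beta=\mu_3$.
For $q=2$, the first component is
\[
\mu_{22}\mu_{111}-2\mu_{12}\mu_{112}+\mu_{11}\mu_{122},
\]
where the subscripts list the coordinates in a central cross-moment.
So the classification of Withers and Nadarajah (2014) fails already at weight 5.
}
\end{example}

\begin{example}
{\rm
For real populations take $f=g=(1,X,X^2)'$ and $h=X$.
Centring as before gives
\[
T=\det\left(\begin{array}{ccc}1&0&\mu_3\\ 0&\mu_2&\mu_4\\ \mu_2&\mu_3&\mu_5\end{array}\right)
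=\mu_2\mu_5-\mu_3\mu_4-\mu_2^2\mu_3,
\]
an eigenfunction of order 4 and weight 7.
As a check, the population $0,0,0,1,2$ has $T=72/625$.
Of its five samples of size 4, three have $T=3/32$ and two have $T=0$.
So $ET(F_4)=9/160=(125/256)(72/625)$, and indeed $\nu_4=125/256$.
}
\end{example}

\section{Proof of the lower bound}

The proof of Theorem \ref{main} uses the following identity.

\begin{lemma}
\label{key}
For $i$ in a finite set $I$, let $a_i\geq 1$ and $y_i\geq 0$ be integers with $a_i\leq y_i+1$.
For $B\subseteq I$ set
\[
a_B=\sum_{i\in B}a_i,\quad y_B=\sum_{i\in B}y_i,\quad w_B(z)=(z)_{a_B}/(z-1)_{y_B}.
\]
Let $s$ be an integer with $y_I<s<a_I$.
Then for every noninteger $\alpha$,
\begin{equation}
\sum_\sigma (s/\alpha)_{|\sigma|}\prod_{B\in\sigma}w_B(\alpha)=0,
\label{identity}
\end{equation}
where $\sigma$ runs over the partitions of $I$.
\end{lemma}

\noindent
{\bf PROOF.}
We regard $w_B$ as a rational function in lowest terms, with $w_\emptyset=1$.
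For $B\neq\emptyset$:

(i) its poles are simple, and lie at the integers $u$ with $a_B\leq u\leq y_B$;

(ii) it is zero at $0$, and at the integers $u$ with $y_B<u<a_B$.

\medskip
{\it Step 1: growth of the cumulants.}
Define rational functions $\kappa_C$, $C\neq\emptyset$, by the moment-cumulant relation
\[
w_B=\sum_\tau\prod_{C\in\tau}\kappa_C,
\]
summed over the partitions $\tau$ of $B$.
We claim that
\begin{equation}
\kappa_B(z)=O(z) \mbox{ as } |z|\to\infty.
\label{growth}
\end{equation}
We use the quasi-factorization argument of F\'eray (2013).
Write $w_B=z^{a_B-y_B}v_B$.
For large $|z|$,
\[
\log v_B=\sum_{j\geq 1}z^{-j}\phi_j(a_B,y_B),
\mbox{ where } j\phi_j(a,y)=\sum_{i=1}^y i^j-\sum_{i=0}^{a-1}i^j.
\]
So $\phi_j(a_B,y_B)$ is a polynomial of degree at most $j+1$ in the indicators $1(i\in B)$.
Its alternating sum over $B\subseteq C$ is therefore zero if $|C|>j+1$.
Hence for $C\neq\emptyset$,
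\[
h_C=\prod_{B\subseteq C}v_B^{(-1)^{|C|-|B|}}-1 \mbox{ satisfies } h_C=O\left(z^{1-|C|}\right).
\]
By inclusion-exclusion, $v_B=\prod_{\emptyset\neq C\subseteq B}(1+h_C)$.
Expand this product and group the terms by connected components.
This gives
\[
\kappa_B=z^{a_B-y_B}\sum_{\cal G}\prod_{C\in{\cal G}}h_C,
\]
summed over the families ${\cal G}$ of nonempty subsets of $B$ that make $B$ a connected hypergraph.
Each such family has $\sum_{C\in{\cal G}}(|C|-1)\geq|B|-1$.
Since $a_B-y_B\leq|B|$, (\ref{growth}) follows.

\medskip
{\it Step 2: cancellation of the poles.}
For $J\geq 1$ set
\[
R_I(z_1,\ldots,z_J)=\sum_f\prod_{j=1}^J w_{f^{-1}(j)}(z_j),
\]
summed over all maps $f:I\to\{1,\ldots,J\}$.
We show that
\begin{equation}
R_I=0 \mbox{ on the hyperplane } H=\{z_1+\cdots+z_J=s\}.
\label{plane}
\end{equation}
We use induction on $J$, for all $I$ and $s$ at once.
The case $J=1$ is (ii).

Let $J\geq 2$.
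Writing $B'=I\setminus B$, we have
\[
R_I=\sum_{B\subseteq I}w_B(z_J)\,R_{B'}(z_1,\ldots,z_{J-1}).
\]
Suppose $w_B$ has a pole at $u$.
By (i), $y_{B'}<s-u<a_{B'}$.
So by the induction hypothesis, $R_{B'}$ is zero on $z_1+\cdots+z_{J-1}=s-u$.

If $J=2$, this says that in each term $w_B(z_2)w_{B'}(s-z_2)$ a pole of either factor is a zero of the other.
If $J\geq 3$, the equations $z_j=u$ define distinct hyperplanes of $H$.
So $R_I$ has at most a simple pole along $z_J=u$, and we have just seen that the residue is zero.
By symmetry the same holds along $z_j=u$ for each $j$.
In both cases the restriction of $R_I$ to $H$ has no poles, so it is a polynomial.

\medskip
{\it Step 3: the polynomial is zero.}
The moment-cumulant relation gives
\[
R_I=\sum_\tau\prod_{C\in\tau}\ \sum_{j=1}^J\kappa_C(z_j),
\]
summed over the partitions of $I$.
By (\ref{growth}), $\kappa_C(z)=\theta_Cz+O(1)$ for some constant $\theta_C$.
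So on $H$, when all the $|z_j|$ are large, the inner sum is $\theta_Cs+O(1)$.
Thus $R_I$ is bounded, and hence constant, on each line in $H$ whose direction has no zero coordinate.
Such directions span the directions of $H$, so $R_I$ is constant on $H$.
By (i), no $w_B$ has a pole at $0$ or at $s$.
By (ii), $R_I(s,0,\ldots,0)=w_I(s)=0$.
This proves (\ref{plane}).

\medskip
{\it Step 4: equal arguments.}
Take $J>s$ and $z_j=s/J$ for all $j$.
Each partition $\sigma$ of $I$ is induced by $(J)_{|\sigma|}$ maps $f$.
So (\ref{plane}) gives (\ref{identity}) at $\alpha=s/J$.
The left side of (\ref{identity}) is thus a rational function of $\alpha$ with infinitely many zeros. $\Box$

\medskip
\noindent
{\bf PROOF OF THEOREM \ref{main}.}
Let $T$ be a nonzero moment polynomial of weight $r$ that vanishes at every size in $S$.
Clearly $r\geq 1$.
We must show that $r\geq n+l$.

We first make $T$ linear in each coordinate.
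Choose a term of weight $r$, and let $X_{j_1},\ldots,X_{j_r}$ be the coordinates in it, with repetitions.
For $Z$ in $\mathbb{R}^r$, substitute $X_j=\sum_{i:j_i=j}\epsilon_iZ_i$ in $T$,
and take the coefficient of $\epsilon_1\cdots\epsilon_r$.
This is a moment polynomial in $Z$ that vanishes at every size in $S$.
It is not zero, since putting $Z_i=X_{j_i}$ returns a positive multiple of the part of $T$
having the same degree in each coordinate as the chosen term.
So we may assume that
\[
T=\sum_\pi c_\pi\prod_{B\in\pi}E\prod_{i\in B}Z_i,
\]
where $\pi$ runs over the partitions of $\{1,\ldots,r\}$ and the $c_\pi$ are not all zero.
Set
\[
g_\sigma(\alpha)=\sum_{\pi\leq\sigma}c_\pi(\alpha/n)^{|\pi|},\quad b_\sigma=g_\sigma(1).
\]
By M\"obius inversion, for each $\alpha\neq 0$ the numbers $g_\sigma(\alpha)$ are not all zero.
Since $\alpha^a=\sum_\tau(\alpha)_{|\tau|}$, summed over the partitions of a set of size $a$, we also have
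\begin{equation}
g_\sigma(\alpha)=\sum_{\pi\leq\sigma}b_\pi\prod_{B\in\sigma}(\alpha)_{\pi(B)}.
\label{change}
\end{equation}

For $j\geq|\sigma|$, form a population of size $j$ from the indicator vectors of the blocks of $\sigma$
and $j-|\sigma|$ zero vectors.
On this population $T=g_\sigma(n/j)$.
Taking $j=n$ gives
\begin{equation}
b_\pi=0 \mbox{ for } |\pi|\leq n.
\label{bzero}
\end{equation}
So $r\geq n+1$, which settles the case $l=1$.

Now suppose $l>1$, so that $l\in S$ and $\alpha=n/l$ is not an integer.
Taking $j=l$ gives
\begin{equation}
g_\sigma(\alpha)=0 \mbox{ for } |\sigma|\leq l.
\label{gzero}
\end{equation}
Among the partitions with $g_\rho(\alpha)\neq 0$, choose $\rho$ with the fewest blocks.
Then $|\rho|\geq l+1$ by (\ref{gzero}).
For $B$ a union of blocks of $\rho$, set $y(B)=|B|-\rho(B)$.
Put $s=n-1$ and
\[
W=\sum_{\sigma\geq\rho}(s/\alpha)_{|\sigma|}\;g_\sigma(\alpha)\prod_{B\in\sigma}\frac{1}{(\alpha-1)_{y(B)}}.
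\]
By the choice of $\rho$, only $\sigma=\rho$ contributes.
Also $s/\alpha=l-l/n$ is not an integer.
So $W\neq 0$.

On the other hand, (\ref{change}) and (\ref{bzero}) give
\begin{equation}
W=\sum_{|\pi|>n}b_\pi\sum_{\sigma\geq\pi\vee\rho}(s/\alpha)_{|\sigma|}
\prod_{B\in\sigma}\frac{(\alpha)_{\pi(B)}}{(\alpha-1)_{y(B)}}.
\label{W}
\end{equation}
Fix $\pi$ with $|\pi|>n$.
Let $I$ be the set of blocks of $\pi\vee\rho$, and for $C\in I$ put $a_C=\pi(C)$ and $y_C=y(C)$.
Then the inner sum in (\ref{W}) is the left side of (\ref{identity}).
Consider the bipartite graph whose vertices are the blocks of $\pi$ and of $\rho$ lying in $C$,
each element of $C$ being an edge between the two blocks that contain it.
This graph is connected, so $\pi(C)+\rho(C)\leq|C|+1$.
That is, $a_C\leq y_C+1$.
If $r<n+l$, then also
\[
y_I=r-|\rho|\leq n-2<s<|\pi|=a_I.
\]
So by Lemma \ref{key} every inner sum in (\ref{W}) is zero, which contradicts $W\neq 0$.
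Hence $r\geq n+l$. $\Box$

\begin{note}
\label{DW}
{\rm
Consider the matrix with entries $1(\pi\leq\sigma)\prod_{B\in\sigma}(\alpha)_{\pi(B)}$,
with rows indexed by $|\pi|>n$ and columns by $|\sigma|\leq l$.
For noninteger $\alpha=n/l$, we have shown that its rows are independent when $r<n+l$.
Dividing row $\pi$ by $\alpha^{|\pi|}$ and letting $\alpha\to\infty$ gives the incidence matrix
of Dowling and Wilson (1975), whose rows are independent when $r\leq n+l$.
Their theorem therefore covers all but finitely many $\alpha$.
But the value needed here is an exceptional one:
by Example \ref{sharp}, the rows are dependent at $\alpha=n/l$ when $r=n+l$.
Lemma \ref{key} takes the place of the M\"obius function identity in their proof.
}
\end{note}

\section{Numbers of eigenfunctions}

Here, we count eigenfunctions for real and multinomial populations.
For real populations, let $A(r)$ be the dimension of the span of the eigenfunctions
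that are homogeneous moment polynomials of weight $r$, and let $K(r)$ be their largest order.
Let $n_r$ be the number of partitions of the integer $r$, and $n_{r,k}$ the number with at most $k$ parts.
The classification of Withers and Nadarajah (2014) would give $A(r)=n_{r,3}\sim r^2/12$ and $K(r)\leq 3$.

\begin{theorem}
\label{count}
As $r\to\infty$,
\[
\log A(r)=\pi\sqrt{2r/3}+O\left(r^{1/4}\sqrt{\log r}\right),\qquad
(1-o(1))\frac{\sqrt{6r}}{4\pi}\log r\leq K(r)\leq\frac{r+3}{2}.
\]
\end{theorem}

We have not determined the order of growth of $K(r)$.
The proof uses the following form of condition (b).
For $j\geq 1$ set
\[
L_j=\sum_{i=1}^d p_i\frac{\partial^{j+1}}{\partial p_i^{j+1}},\qquad
D_j=\sum_{i=1}^d u_i^{j+1}\frac{\partial}{\partial u_i}.
\]
Direct calculation gives
\begin{equation}
L_iL_j-L_jL_i=(i-j)L_{i+j}.
\label{witt}
\end{equation}

\begin{lemma}
\label{pde}
Let $P(p_1,\ldots,p_d)$ be a homogeneous polynomial of degree $k$.
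Then $P(a)=0$ for all nonnegative integer vectors with $|a|<k$ if and only if $L_jP=0$ for all $j\geq 1$.
\end{lemma}

\noindent
{\bf PROOF.}
For a formal power series $g(u)$, set $\langle P,g\rangle=g(\partial/\partial p)P|_{p=0}$.
Then $\langle L_jP,g\rangle=\langle P,D_jg\rangle$.
Let $\Phi$ be the substitution $u_i\mapsto e^{u_i}-1$, $1\leq i\leq d$.
Then $\langle P,\Phi u^b\rangle=\Delta^bP(0)$.
So the first condition says that
\begin{equation}
\langle P,\Phi u^b\rangle=0 \mbox{ for } |b|<k.
\label{dual}
\end{equation}
Now $\Phi$ is an automorphism and $\Phi-1$ raises degrees, so $\log\Phi$ is a derivation.
Evaluating it on $u_i$ gives
\[
\Phi=\exp\left(\tfrac12D_1-\tfrac1{12}D_2+\theta_3D_3+\theta_4D_4+\cdots\right)
\]
for some constants $\theta_j$.
If every $L_jP$ is zero, then $\langle P,\Phi u^b\rangle=\langle P,u^b\rangle$, which gives (\ref{dual}).
Conversely, (\ref{dual}) for $|b|=k-1$ gives $L_1P=0$.
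For $|b|=k-2$ it then gives $L_2P=0$.
The other equations follow from (\ref{witt}). $\Box$

\medskip
\noindent
{\bf PROOF OF THEOREM \ref{count}.}
Let $V_k$ be the span of the monomials $m_{a_1}\cdots m_{a_k}$ with $a_i\geq 0$ and $\sum a_i=r$,
treating $m_0$ as a variable.
So $\dim V_k=n_{r,k}$.
For any real points $\xi_1,\ldots,\xi_d$, the substitution $m_a=\sum_ip_i\xi_i^a$ gives
\[
L_j\left(m_{a_1}\cdots m_{a_k}\right)=(j+1)!\sum_{|B|=j+1}m_{a_B}\prod_{i\notin B}m_{a_i},
\]
where $B\subseteq\{1,\ldots,k\}$ and $a_B=\sum_{i\in B}a_i$.
This formula does not involve the points, and the substitution is injective on $V_k$ for $r+1$ distinct points.
So it defines maps $L_j:V_k\to V_{k-j}$ satisfying (\ref{witt}), where $V_k=0$ for $k\leq 0$.
Let $H_k\subseteq V_k$ be their common kernel.
By Lemma \ref{pde} and Theorem \ref{char}, each nonzero member of $H_k$ is, on putting $m_0=1$,
an eigenfunction of order $k$.
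Since different orders are independent, $h=\sum_k\dim H_k$ satisfies
\begin{equation}
h\leq A(r)\leq n_r,\qquad h\leq n_{r,K(r)}.
\label{hupper}
\end{equation}

Choose projections $\psi_k:V_k\to H_k$, and fix $J\geq 1$.
For a partition $\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$ of an integer $|\lambda|$ with $0\leq|\lambda|<J$,
set $L_\lambda=L_{\lambda_1}L_{\lambda_2}\cdots$.
We claim that
\[
v\mapsto\left(\psi_{J-|\lambda|}L_\lambda v\right)_\lambda
\]
is injective on $V_J$.
Given $v\neq 0$, keep applying operators $L_j$ for as long as a nonzero result is possible.
This ends at a nonzero member of some $H_k$.
By (\ref{witt}), that member is a linear combination of the $L_\lambda v$ with $|\lambda|=J-k$.
So some $\psi_kL_\lambda v$ is not zero, as claimed.
Comparing dimensions gives
\[
n_{r,J}\leq\sum_{k=1}^Jn_{J-k}\dim H_k\leq h\,n_J.
\]

Take $J=\lceil\sqrt r\log r\rceil$.
Erd\H{o}s and Lehner (1941) showed that almost all partitions of $r$ have
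$(1+o(1))(2\pi)^{-1}\sqrt{6r}\log r$ parts, so $n_{r,J}\sim n_r$.
Hardy and Ramanujan (1918) showed that $\log n_r=\pi\sqrt{2r/3}+O(\log r)$.
Hence
\begin{equation}
\log h\geq\pi\sqrt{2r/3}-O\left(r^{1/4}\sqrt{\log r}\right).
\label{hlower}
\end{equation}
With (\ref{hupper}), this proves the formula for $A(r)$.

Now put $\delta=\pi/\sqrt{6r}$.
Since $\prod_{i\geq 1}(1-e^{-\delta i})^{-1}\leq e^{\pi^2/(6\delta)}$, we have
\[
n_{r,k}\leq e^{\delta r}\prod_{i\leq k}\left(1-e^{-\delta i}\right)^{-1}
\leq e^{\pi\sqrt{2r/3}}\prod_{i>k}\left(1-e^{-\delta i}\right)
\leq\exp\left\{\pi\sqrt{2r/3}-\delta^{-1}e^{-\delta(k+1)}\right\}.
\]
Take $k=K(r)$ and compare with (\ref{hupper}) and (\ref{hlower}).
This gives $e^{-\delta(K(r)+1)}=O(r^{-1/4}\sqrt{\log r})$, which is the lower bound for $K(r)$.
The upper bound is in Theorem \ref{spec}. $\Box$

\medskip
We end with multinomial populations.
For these, Lemma \ref{pde} turns the eigenfunction problem into Wood's rational hit problem,
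which Dotsenko has recently solved.

\begin{example}
{\rm
Suppose $\Omega$ has $d$ points.
By Theorem \ref{char} and Lemma \ref{pde}, the space of eigenfunctions of order $k$ is dual to
the degree $k$ part of the quotient of $\mathbb{R}[u_1,\ldots,u_d]$ by the sum of the images of $D_1,D_2,\ldots$.
The $D_i$ preserve the set of variables in a monomial, so this quotient splits according to that set.
Dotsenko's theorem, stated and reproved as Theorem 1.1 of Vaintrob (2026), says that
the summand for a set of $j$ variables has Hilbert series $z^j\prod_{i=1}^j(1+z+\cdots+z^{i-1})$.
So the number of independent eigenfunctions of order $k$ is the coefficient of $z^k$ in
\[
\sum_{j=1}^d\binom{d}{j}\prod_{i=1}^j\left(z+z^2+\cdots+z^i\right).
\]
The total is $\sum_{j=1}^d(d)_j=\lfloor e\,d!\rfloor-1$.
Up to a constant multiple, Example \ref{vdm} is the only one of the largest order, $d(d+1)/2$.
For $d=3$, the numbers of orders $1,\ldots,6$ are $3,3,4,2,2,1$.
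So $\nu_1,\nu_2,\nu_3$ exhaust the eigenvalues exactly when $\Omega$ has at most two points.
}
\end{example}

\end{document}
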